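# Free boundary regularity at nondegenerate points of the multidimensional optimal switching problem with simultaneous multiple switches

Claude

*Autonomous unpublished manuscript*

## Abstract

Suzuki (2025) constructs the value function of a one-dimensional optimal switching problem with simultaneous multiple switches by pasting classical solutions at free boundary points. In higher dimensions the free boundaries of successive switches can meet, and the classical theory of the obstacle problem does not apply there.

We study these boundaries for an uncontrolled elliptic diffusion with smooth data and a constant switching cost. The results hold near a point at which the regimes reachable by optimal immediate switches have distinct net reward rates. For every transition graph and dimension, the value function is piecewise classical and the free boundaries have finite area. If the final regime is unique, the region of immediate switching to it has density zero or is a Lipschitz domain. If, in the latter case, the route is also unique, all the boundaries through the point are tangent $C^{1,\log}$ hypersurfaces. Either their normals converge at a power rate, or the first boundary for which this fails bends by the angle $(\pi+o(1))/\log(1/r)$ at distance $r$, in the metric of the diffusion. The logarithmic case occurs in a two-factor pair-trading model with affine rewards.

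## 1 Introduction

Viscosity solutions (Crandall, Ishii and Lions, 1992) characterize the value function of a stochastic control problem without assuming that it is smooth. For optimal switching, the equation is a system of variational inequalities in which the value of each regime is an obstacle for the others. The optimal strategy, however, is determined by the free boundaries of the system, and the characterization says little about them.

For a one-dimensional diffusion, these boundaries can often be computed by smooth pasting; see Pham, Ly Vath and Zhou (2009) and Bayraktar and Egami (2010). In several dimensions, Lenhart and Belbas (1983) and Aleksanyan (2016) study the $C^{1,1}$ regularity of the value functions. The free boundary of a single smooth obstacle is described by Caffarelli (1977, 1981, 1998) and Kinderlehrer and Nirenberg (1977).

Suzuki (2021, 2025) allows several switches at the same instant, as when a trader closes a long position and immediately opens a short one. Under a structural assumption, the real line is divided into regions according to the sequence of switches that is optimal, and the viscosity solution is assembled from classical solutions on these regions. Suzuki (2025) suggests an extension to several dimensions.

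Simultaneous switches make this extension a new free boundary problem. A strict triangle inequality for the costs would force every optimal switch to land in a continuation region, where the value is smooth. Without it, the boundary of the first switch can run into the boundary of the second. The obstacle then has a discontinuous Hessian, and it has kinks as well when several routes compete.

We assume smooth data, an elliptic diffusion common to all regimes, and a constant cost. We work near a point where the relevant net reward rates are distinct (Assumption 2.2). The dimension and the numbers of regimes and simultaneous switches are arbitrary. We prove the following.

1. For every transition graph, the free boundaries have finite $(d-1)$-dimensional measure. On each component of their complement, the value function solves a single linear equation (Theorem 3.1).
2. If all optimal routes end in the same regime, the region of immediate switching to that regime either has density zero or is a Lipschitz domain near the point (Theorem 3.2). Corners occur.
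3. In the Lipschitz case, if the route is unique, the boundaries through the point are tangent and their normals have modulus of continuity $C/\log(1/r)$ (Theorem 4.1).
4. In that situation, the first boundary whose normal does not converge at a power rate follows an explicit asymptotic law. Its bending angle is independent of the data to leading order (Theorem 4.2). An example shows that this case occurs, so the modulus is sharp.

To our knowledge, these are the first results on the geometry of interacting free boundaries in such switching systems. The closest work concerns the multiple membrane problem, a variational system of totally ordered functions. Savin and Yu prove tangency and optimal $C^{1,\log}$ regularity at regular intersections for three membranes (2020), and treat any number of membranes in the plane (2021). The logarithmic modulus, and its explanation by a quadratic drift of angles across scales, are their discoveries. Theorem 4.1 is a counterpart for switching. Theorems 3.1 and 3.2 deal with branching constraints, which do not occur for membranes, and Theorem 4.2 identifies the exact asymptotics.

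Several tools are borrowed. Area estimates for one smooth obstacle go back to Brezis and Kinderlehrer (1974) and Caffarelli (1981); the additional ingredient for competing obstacles is Lemma 3.1(b). The convexity and directional monotonicity arguments adapt Caffarelli (1998). Our classification of blow-ups follows the pattern of Lee, Park and Shahgholian (2017). Following a quadratic projection across scales is an idea of Andersson, Shahgholian and Weiss (2010).

Section 2 states the assumptions and reduces the problem to a local system. Section 3 treats arbitrary transition graphs, and Section 4 treats a single route. Section 5 gives the examples, and Section 6 concludes.

## 2 Assumptions and the Local System

### 2.1 The Value Function

Let $Z$ be a diffusion in $\mathbb R^d$, $d\ge2$, with generator $\mathcal LV=\operatorname{tr}(aD^2V)+b\cdot\nabla V$. The set $\mathbb I$ of regimes is finite. From $\xi\in\mathbb I$ one may switch to any regime in $\mathcal A(\xi)\subset\mathbb I\setminus\{\xi\}$ at cost $K>0$, and switching times may coincide. For $\delta>0$ and $n\in\{0,1,\dots,\infty\}$, let

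$$v(z,\xi,n)=\sup\mathbb E_z\Big[\int_0^\infty e^{-\delta t}f(Z_t,\xi_t)\,dt-K\sum_i e^{-\delta\tau_i}\Big].$$

The supremum is over strategies that start in $\xi$ and use at most $n$ switches.

**Assumption 2.1 (Smooth data and variational inequality).** The functions $a$, $b$ and $f(\cdot,\xi)$ are $C^\infty$, and $a$ is positive definite. Each $v(\cdot,\xi,n)$ is a finite continuous viscosity solution of

$$\min\Big\{\delta V-\mathcal LV-f(\cdot,\xi),\ V-\max_{\hat\xi\in\mathcal A(\xi)}\big(v(\cdot,\hat\xi,n-1)-K\big)\Big\}=0,$$

where the maximum is $-\infty$ if no switch is available. ◀

The viscosity property is also assumed in Suzuki (2025). It follows from dynamic programming under the usual growth conditions.

### 2.2 Simultaneous Switches

Fix $\xi$, $n$ and a point $\bar z$. A *route* is a sequence of admissible switches starting from $\xi$, each of which attains equality in its obstacle constraint at $\bar z$. Let $\mathbb J$ be the set of regimes reached by routes, including $\xi$.

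If $i$ is reached after $p$ switches, then $v(\bar z,i,n-p)-pK=v(\bar z,\xi,n)$. The left side strictly decreases in $p$, so $p=p_i$ is determined by $i$. Define

$$\varphi_i=v(\cdot,i,n-p_i)-p_iK,\qquad F_i=f(\cdot,i)-p_i\delta K .$$

We write $i\to j$, and call $j$ a *successor* of $i$, if this switch occurs in a route. The resulting graph is acyclic. A regime with no successor is a *destination*.

**Assumption 2.2 (Nondegeneracy).** The net reward rates $F_i(\bar z)$, $i\in\mathbb J$, are pairwise distinct. ◀

For two regimes, this is the usual nondegeneracy condition of the obstacle problem. Both assumptions are in force in Sections 2–4.

Choose affine coordinates $x$ with $\bar z=0$ and $a(0)=I$. Fix a destination $o$, so that $\varphi_o$ is smooth near $0$, and put

$$L=\mathcal L-\delta,\qquad u_i=\varphi_i-\varphi_o,\qquad h_i=F_o-F_i,\qquad \bar h_i=h_i(0).$$

Constraints that are slack at $0$ remain slack nearby. Hence, in a small ball $B$ about $0$,

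$$\min\Big\{h_i-Lu_i,\ u_i-\max_{i\to j}u_j\Big\}=0,\qquad i\in\mathbb J. \tag{1}$$

Let $\Omega_i=\{u_i>\max_{i\to j}u_j\}$ be the continuation region and $\Gamma_i=\partial\Omega_i\cap B$ its free boundary. We shrink $B$ finitely many times without comment. We write $t_\pm=\max(\pm t,0)$.

**Lemma 2.1 ($C^{1,1}$ regularity: cf. Lenhart and Belbas (1983)).** Each $u_i$ is in $C^{1,1}(B)$, vanishes with its gradient at $0$, and satisfies $Lu_i\le h_i$. For every $x$ there is a regime $l$, equal to $i$ or a descendant of $i$, with $x\in\Omega_l$ and $u_i(x)=u_l(x)$. For almost every $x$, such a regime satisfies $Lu_i(x)=h_l(x)$. Moreover,

$$\big|\operatorname{tr}\big(aD^2(u_i-u_j)\big)\big|\ge c>0\quad\text{a.e. on }\{u_i\ne u_j\}. \tag{2}$$

◀

*Proof.* A test function touching $u_i$ from above outside $\Omega_i$ also touches some $u_j$, $i\to j$, from above. By induction from the destinations, $\min_lh_l\le Lu_i\le h_i$ in the viscosity sense. For linear operators with smooth coefficients, viscosity inequalities also hold in distributions (Ishii, 1995). Thus $u_i\in W^{2,p}$ for every finite $p$.

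If $i\to j$ and $u_i(x_0)=u_j(x_0)$, Harnack's inequality gives $0\le u_i-u_j\le C|x-x_0|^2$. Suppose that the successors of $i$ have $C^{1,1}$ functions. Take $x\in\Omega_i$ and a nearest point $x_0\notin\Omega_i$, at distance $\rho$. In $B_\rho(x)$, the function $u_i$ differs from its tangent plane at $x_0$ by $O(\rho^2)$. Interior estimates therefore bound $D^2u_i(x)$. On $\{u_i=u_j\}$ the two Hessians agree almost everywhere. This proves $C^{1,1}$ regularity. All the $u_i$ agree to first order at $0$, and $u_o=0$.

To find $l$, follow constraints that hold with equality at $x$. If $u_i(x)\neq u_j(x)$, the regimes so obtained from $i$ and $j$ differ. Assumption 2.2 then gives (2), because the lower order terms are small near $0$. ∎

Set $u^r(x)=r^{-2}u(rx)$. The functions $u_i^r$ solve a system of the form (1). Its data differ from $\Delta$ and $\bar h_i$ by $O(r)$ in $C^{0,1}$ on bounded sets. A *blow-up limit* is a $C^1_{\rm loc}$ limit of $(u_i^r)_i$ along a sequence $r\to0$.

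**Lemma 2.2 (Quadratic barrier: Caffarelli (1998)).** Let $\lambda>0$, and suppose that $L|x-x_0|^2\le4d$ for all $x,x_0$ under consideration.

(a) Let $\psi$ be Lipschitz with $\psi\ge-\lambda\rho^2/(4d)$ in $B_\rho(x_0)$. If $L\psi\le-\lambda$ weakly in an open set $\Omega$ and $\psi\ge0$ outside $\Omega$, then $\psi(x_0)\ge0$.

(b) Let $w\ge0$ be $C^{1,1}$ with $Lw\ge\lambda$ on $\{w>0\}$. If $x_0\in\overline{\{w>0\}}$, then $\sup_{B_\rho(x_0)}w\ge\lambda\rho^2/(4d)$. ◀

*Proof.* For (a), apply the minimum principle to $\psi+\lambda|x-x_0|^2/(4d)$ in $\Omega\cap B_\rho(x_0)$. For (b), take $\psi=-w$ and use continuity. ∎

## 3 Piecewise Classical Structure for an Arbitrary Transition Graph

### 3.1 Area of the Free Boundaries

The obstacle in (1) is a maximum, so its Laplacian can have a singular part. We will separate the competing obstacles by cutoff functions. Part (b) of the next lemma bounds the total variation of these cutoffs.

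**Lemma 3.1 (Separation estimate).** Let $w\in C^{1,1}(B)$. Suppose that $\tau=\operatorname{tr}(aD^2w)$ belongs to $BV(B)$ and that $|\tau|\ge c$ a.e. on $\{w\ne0\}$. For $0<\eta<1$ put

$$\rho=(|\nabla w|^2+\eta^2)^{1/2},\qquad s=w/\rho^2 .$$

For each $B'\Subset B$ there are $s_0,C>0$, independent of $\eta$, such that

$$\text{(a)}\quad \big|B'\cap\{w\ne0,\ |\nabla w|\le\eta\}\big|\le C\eta,\qquad\qquad \text{(b)}\quad\int_{B'\cap\{|s|<s_0\}}|\nabla s|\le C.$$

◀

*Proof.* For each coordinate direction $e$, the distribution $\operatorname{div}(a\nabla\partial_ew)$ equals $\partial_e\tau$ plus a bounded function. It is therefore a finite measure. Put

$$H=D^2w,\qquad \nu=\nabla w/\rho,\qquad \Pi=I-\nu\otimes\nu,\qquad Q=\operatorname{tr}(aH\Pi H)\ge0 .$$

Then $\nabla\rho=H\nu$ is bounded. Multiplying the measures by the Lipschitz functions $\partial_ew/\rho$ and summing over $e$ gives

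$$\operatorname{div}(a\nabla\rho)=Q/\rho+\mu,$$

where $\mu$ is a measure with mass bounded independently of $\eta$. Testing with a cutoff function yields, on compact subsets of $B$,

$$\int Q/\rho\le C. \tag{3}$$

Where $|\nabla w|\le\eta$ we have $\Pi\ge I/2$ and $\rho\le2\eta$. If also $w\ne0$, then $Q\ge c'|H|^2\ge c''$. This proves (a).

By (3), $\operatorname{div}(a\nabla\rho)$ has locally bounded mass. The same holds for the divergence of the bounded field $Y=\tau a\nabla\rho$, as one sees by mollifying $\tau\in BV\cap L^\infty$. The Cauchy–Schwarz inequality gives $|\operatorname{tr}(aH\Pi)|\le C\sqrt Q$, so

$$Y\cdot\nu=\tau\big(\tau-\operatorname{tr}(aH\Pi)\big)\ge\tfrac12\tau^2-CQ .$$

Since $\nabla s=(\nu-2s\nabla\rho)/\rho$, for small $s_0$ we obtain

$$Y\cdot\nabla s\ge(c'-CQ)/\rho\quad\text{a.e. on }\{0<|s|<s_0\}.$$

Test $\operatorname{div}Y$ with a cutoff function times the truncation of $s$ at $\pm s_0$. Together with (3), this bounds the integral of $1/\rho$ over $B'\cap\{0<|s|<s_0\}$. On that set $|\nabla s|\le C/\rho$, and $\nabla s=0$ a.e. on $\{s=0\}$. This proves (b). ∎

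**Theorem 3.1 (Piecewise classical solution with free boundaries of finite area).** Let Assumptions 2.1 and 2.2 hold, and put $\Sigma=\bigcup_{i\in\mathbb J}\Gamma_i$. There is a ball $B$ about $\bar z$ with the following properties.

(i) For each component $D$ of $B\setminus\Sigma$ there is a regime $l\in\mathbb J$ with $D\subset\Omega_l$ and $v(\cdot,\xi,n)=\varphi_l$ on $D$. In particular, $v$ is a smooth solution of $\delta V-\mathcal LV=F_l$ on $D$.

(ii) For all $\varepsilon>0$, $\ |B\cap\{\operatorname{dist}(\cdot,\Sigma)<\varepsilon\}|\le C\varepsilon$. Moreover, $\mathcal H^{d-1}(\Sigma\cap B)<\infty$. ◀

*Proof.* **Step 1: the classical pieces.** Let $D$ be a connected open set that misses the free boundaries of $i$ and its descendants. For each such regime $l$, the set $D$ is contained in $\Omega_l$ or disjoint from it. Among the $l$ with $D\subset\Omega_l$ and $u_l=u_i$ somewhere in $D$, choose the one with the largest $h_l$. By Lemma 2.1, $u_i-u_l\ge0$ and $L(u_i-u_l)\le0$ in $D$. The strong maximum principle gives $u_i=u_l$ on $D$. Taking $i=\xi$ proves (i).

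**Step 2: $Lu_i\in BV$.** This is clear for destinations. Suppose that it holds for the successors of $i$, over which $j$ and $l$ now range. Put $w_j=u_i-u_j$ and $w=\min_jw_j$. Since $w_j$ is nonnegative, $C^{1,1}$ and zero at $0$, we have $|\nabla w_j|^2\le\Lambda w_j$ near $0$ for some $\Lambda$.

Apply Lemma 3.1 to $u_l-u_j$ and call the resulting function $s_{lj}$. We may assume $s_0\le1/(2\Lambda)$. Choose a Lipschitz function $\phi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[s_0,\infty)$, and set

$$\phi_j=\prod_{l\ne j}\phi(s_{lj}).$$

Then $\phi_j=1$ on $\{w_j=w\}$, and $\int|\nabla\phi_j|\le C$ uniformly in $\eta$. At a zero of $w_l$ we have $s_{lj}=w_j/(|\nabla w_j|^2+\eta^2)$. Consequently,

$$x\notin\Omega_i,\ \ \phi_j(x)>0\quad\Longrightarrow\quad|\nabla w_j(x)|^2\le\Lambda w_j(x)<\eta^2. \tag{4}$$

Let $T(t)=\operatorname{sign}(t)\min\{(|t|-\eta)_+/\varepsilon,1\}$, and let $\zeta$ be a cutoff function. By (4), the bounded Lipschitz function $\zeta\phi_jT(\partial_ew_j)$ vanishes outside $\Omega_i$. In $\Omega_i$ we have $Lw_j=h_i-Lu_j$, so $\operatorname{div}(a\nabla\partial_ew_j)$ is a finite measure there. Testing it with this function gives

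$$\int\zeta\,\phi_j\,T'(\partial_ew_j)\,|\nabla\partial_ew_j|^2\le C,$$

uniformly in $\eta$ and $\varepsilon$. Let $\eta\to0$ and sum over $e$. Since $\nabla\partial_ew_j=0$ a.e. on $\{\partial_ew_j=0\}$,

$$\int_{\{w_j=w,\ |\nabla w_j|<\varepsilon\}}\zeta\,|D^2w_j|^2\le C\varepsilon .$$

By (2), it follows that $|\{0<w<\varepsilon^2\}|\le C\varepsilon$ locally. As $\sqrt w$ is Lipschitz, the functions $\min(\sqrt w/\varepsilon,1)$ are bounded in $W^{1,1}$. Hence $\mathbf 1_{\Omega_i}\in BV$.

By (4), $(1-\mathbf 1_{\Omega_i})\phi_j\to\mathbf 1_{\{w_j=0\}}$ as $\eta\to0$, so these indicators are in $BV$ too. Finally, $Lu_i=h_i$ on $\Omega_i$ and $Lu_i=Lu_j$ a.e. on $\{w_j=0\}$. Thus $Lu_i\in BV$.

**Step 3: the topological boundaries.** Fix a large $C_1$ and put

$$N_\varepsilon=\bigcup_{j,l\in\mathbb J}\{u_j\ne u_l,\ |\nabla(u_j-u_l)|\le C_1\varepsilon\}.$$

Step 2 and Lemma 3.1(a) give $|N_\varepsilon|\le C\varepsilon$ locally.

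Let $x\in\Sigma$. Move to the free boundary of a descendant whenever one lies within distance $\varepsilon$. After at most $|\mathbb J|$ moves we reach a point $x^*\in\Gamma_i$ such that $B_\varepsilon(x^*)$ misses the free boundaries of all descendants of $i$. By Step 1, each obstacle of $u_i$ coincides in this ball with some $u_l$ satisfying $Lu_l=h_l$. There are two cases.

- If $u_i$ touches two different such functions in the ball, their gradients differ by $O(\varepsilon)$ there. The functions themselves differ almost everywhere, so almost all of the ball lies in $N_\varepsilon$.
- Otherwise, $\Omega_i=\{u_i>u_l\}$ in the ball for a single $l$. The strong maximum principle forces $h_i>h_l$. Lemma 2.2(b) and the bound $|\nabla(u_i-u_l)|\le C\varepsilon$ then give a ball of radius $c\varepsilon$ in $N_\varepsilon\cap B_\varepsilon(x^*)$.

Therefore $|N_\varepsilon\cap B_{C\varepsilon}(x)|\ge c\varepsilon^d$ for every $x\in\Sigma$. A maximal disjoint family of these balls has $O(\varepsilon^{1-d})$ members, which proves (ii). ∎

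### 3.2 Shape of the Switching Region

Suppose now that $o$ is the only destination. This can fail only where two of the smooth functions $\varphi_l$ agree to first order. We then have $0\le u_i\le u_\xi$, and

$$\mathcal O=\{u_\xi=0\}$$

is the region where it is optimal to pass from $\xi$ to $o$ immediately.

**Lemma 3.2 (Convexity of global solutions).** Let $U$ have a bounded Hessian on $\mathbb R^d$, and let $\Phi\le U$ be convex with $\Phi=U$ somewhere. If $\Delta U$ is constant on $\{U>\Phi\}$, then $U$ is convex. ◀

*Proof.* At a contact point, the tangent plane of $U$ supports both $\Phi$ and $U$. Thus $D^2U\ge0$ a.e. on the contact set. Suppose that $-\mu=\inf_{\{U>\Phi\}}\partial_{ee}U<0$ for some direction $e$.

Take a minimizing sequence $x_j$ and nearest contact points $\tilde x_j$. Subtract the tangent plane at $\tilde x_j$, move $\tilde x_j$ to $0$, and rescale quadratically by $|x_j-\tilde x_j|$. The rescaled functions satisfy $0\le\Phi\le U\le C|x|^2$, so a subsequence converges. In the limit, $\Phi$ is convex and $\Delta U$ is constant on the open set $\{U>\Phi\}\cup B_1(x_\infty)$. Also, $\partial_{ee}U$ attains its minimum $-\mu$ at $x_\infty$.

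Hence $\partial_{ee}U=-\mu$ on the component of this set that contains $x_\infty$. Since $U\ge0$, the line through $x_\infty$ in direction $e$ must leave the component. It does so at a contact point, where $U$ lies above its tangent plane. This contradicts strict concavity along the segment. ∎

**Theorem 3.2 (Density zero or Lipschitz).** Let Assumptions 2.1 and 2.2 hold. Suppose that the destination is unique and $\bar z\in\partial\mathcal O$. Then every blow-up limit of every $u_i$ is convex. Either $\mathcal O$ has Lebesgue density zero at $\bar z$, or it coincides near $\bar z$ with the subgraph of a Lipschitz function. ◀

*Proof.* Let $(U_i)$ be a blow-up limit. Starting from $U_o=0$, convexity follows by induction from Lemma 3.2 with $\Phi=\max_{i\to j}U_j$. We also have $\bar h_i>0$ for $i\ne o$. Otherwise $Lu_i<0$ near the minimum point $0$, contrary to the strong maximum principle.

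Suppose that the density is not zero. For some blow-up limit, the convex set $\{U_\xi=0\}$ then has positive measure, so it contains a ball as well as $0$. Blow up once more. By a diagonal argument, we obtain a blow-up limit of the original functions in which all the $U_i$ vanish on an open cone $-\mathcal K$.

Convexity gives $\partial_eU_i\ge0$ for $e\in\mathcal K$. Choose $e_0$ with $B_2(e_0)\subset\mathcal K$. For $e\in B_1(e_0)$,

$$\partial_eU_i\ge|\nabla U_i|\ge x\cdot\nabla U_i\ge U_i\quad\text{in }B_1 .$$

Along the corresponding sequence of scales, $\psi_i=\partial_eu_i^r-u_i^r\ge-o(1)$ in $B_1$. In the rescaled continuation region, $L\psi_i\le-\bar h_i/2$. Outside it, $\psi_i$ equals $\psi_j$ for some successor $j$.

Apply Lemma 2.2(a) successively, starting from $\psi_o=0$ and reducing the radius by $1/(2|\mathbb J|)$ each time. For one small $r$ we obtain $\psi_\xi\ge0$ in $B_{1/2}$, for all $e\in B_1(e_0)$. Thus $u_\xi$ is nondecreasing near $0$ in an open cone of directions, and its zero set is a Lipschitz subgraph. ∎

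## 4 Junction of the Free Boundaries along a Single Route

**Definition 4.1 (Regular junction).** The point $\bar z$ is a *regular junction* if each regime in $\mathbb J$ has at most one successor, $\bar z\in\partial\mathcal O$, and $\mathcal O$ does not have density zero at $\bar z$. ◀

The first condition holds whenever the switching regions for different targets are disjoint, as they are under Assumption 3.1 of Suzuki (2025).

Discard each regime $i\neq o$ with $0\notin\Gamma_i$, since its function equals that of its successor near $0$. Number the others backwards from the destination. We obtain

$$0=u_0\le u_1\le\dots\le u_m,\qquad w_k=u_k-u_{k-1},\qquad\Omega_k=\{w_k>0\},\qquad0\in\Gamma_k .$$

With $h_0=0$, Lemma 2.1 gives

$$Lu_k=\sum_{j=1}^k(h_j-h_{j-1})\,\mathbf 1_{\Omega_j\cup\dots\cup\Omega_k}. \tag{5}$$

We write $x=(x',y)\in\mathbb R^{d-1}\times\mathbb R$, $\nabla'=\nabla_{x'}$ and $c_k=\bar h_k-\bar h_{k-1}$.

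### 4.1 Blow-up Limits and Flatness

**Lemma 4.1 (Common tangent plane).** At a regular junction, all the $c_k$ are positive. After a rotation, $u_k^r\to\frac12\bar h_ky_+^2$ in $C^1_{\rm loc}$ as $r\to0$. Near $0$, $\Gamma_1$ is smooth and $u_1$ is smooth up to $\Gamma_1$. ◀

*Proof.* By Theorem 3.2, all the $u_k$ vanish near $0$ on an open cone with vertex $0$. For $k=1$ we use the theorems of Caffarelli (1977) and Kinderlehrer and Nirenberg (1977). They concern $Lu=h\mathbf 1_{\{u>0\}}$, $u\ge0$, with smooth data and $h>0$. If the contact set has positive density at a free boundary point, then the free boundary is smooth nearby and $u$ is smooth up to it. We choose the $y$-axis along the normal, so the cone lies in $\{y<0\}$.

Assume the assertion for $k-1\ge1$, and let $W\geq0$ be a blow-up limit of $w_k$. Then

$$\Delta W=g\mathbf 1_{\{W>0\}},\qquad\Delta W\le g,\qquad g=c_k\mathbf 1_{\{y>0\}}+\bar h_k\mathbf 1_{\{y<0\}}.$$

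If $c_k<0$, Hopf's lemma in $\{y>0\}$ contradicts $\nabla W(0)=0$. Hence $0<c_k<\bar h_k$, and Lemma 2.2(b) gives $\sup_{B_r}W\ge cr^2$.

Suppose first that $W$ is homogeneous of degree two. For $e$ tangent to $\{y=0\}$, the function $\partial_eW$ is homogeneous of degree one and harmonic in $\{W>0\}$. By the spherical Faber–Krahn inequality (Sperner, 1973), a subset of $S^{d-1}$ with first Dirichlet eigenvalue at most $d-1$ has at least half the total area. Since $W$ vanishes on a cone, $\partial_eW$ cannot change sign.

A linear space of functions none of which changes sign has dimension at most one. Thus, in suitable tangential coordinates, $W=W(x_1,y)$ and $\partial_1W\ge0$.

If $\partial_1W\not\equiv0$, its positivity set in the $(x_1,y)$-plane is a single half-plane, so $\partial_1W=(x\cdot\nu)_+$ for some vector $\nu$. We have $\nu_1>0$ because $W\ge0$. As $\partial_1W$ is not harmonic across $\{x\cdot\nu=0\}$, the function $W$ vanishes there. Therefore $W=(x\cdot\nu)_+^2/(2\nu_1)$, which forces $c_k=\bar h_k$, a contradiction. So $W$ depends only on $y$, and $W=\frac12c_ky_+^2$.

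For general $W$, consider the energy of Weiss (1999),

$$\mathcal W(r)=\int_{B_1}\big(|\nabla W^r|^2+2gW^r\big)-2\int_{\partial B_1}(W^r)^2 .$$

Since $g$ is homogeneous of degree zero, integration by parts gives

$$\mathcal W'(r)=\frac2r\int_{\partial B_1}(x\cdot\nabla W^r-2W^r)^2.$$

Limits of $W^r$ as $r\to0$ and as $r\to\infty$ are therefore nonzero homogeneous solutions vanishing on the cone. Both equal $\frac12c_ky_+^2$. Hence $\mathcal W$ is constant and $W$ is homogeneous. ∎

We need estimates that are uniform under a change of center and scale. Fix $\lambda>0$. A *cascade* is a solution in $B_1$ of a single-route system (1), together with constants $\bar h_k$ such that $c_k\ge\lambda$, $\bar h_m\le1/\lambda$ and $|D^2u_k|\le1/\lambda$. Constants in Lemmas 4.2–4.4 depend only on $d$, $m$ and $\lambda$.

A cascade has *defect* at most $\eta$ if every $\Gamma_k$ meets $\overline B_\eta$, and $h_k-\bar h_k$ and the coefficients of $L-\Delta$ have $C^{0,1}$ norm at most $\eta$. For $r\le1$, the defect of $u^r$ is then at most $\eta/r$.

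A cascade is *$\varepsilon$-flat* in a ball if

$$|\nabla'w_k|\le\varepsilon\,\partial_yw_k\quad\text{there, for every }k .$$

In that ball, $\Omega_k=\{y>\gamma_k(x')\}$ with $\gamma_k$ an $\varepsilon$-Lipschitz function. Flatness is invariant under rescaling.

**Lemma 4.2 (Criterion for flatness).**

(a) For cascades that are $\varepsilon$-flat in $B_1$ with defect at most $\varepsilon$, we have $\|u_k-\frac12\bar h_ky_+^2\|_{C^1(B_1)}\to0$ uniformly as $\varepsilon\to0$.

(b) There are $\eta_0,C_0>0$ with the following property. Suppose that these $C^1$ norms are at most $\eta_0$, and that the defect and all $\sup_{B_1}|\nabla'u_k|$ are at most $\varepsilon\le\eta_0$. Then the cascade is $C_0\varepsilon$-flat in $B_{1/2}$. ◀

*Proof.* (a) Any limit of $u_k$ is a $C^1$ function of $y$ alone. It vanishes for $y<0$ and has second derivative $\bar h_k$ for $y>0$.

(b) Let $e=(e',1)$ with $|e'|\le\eta_0/\varepsilon$, and put $\psi_k=\partial_ew_k-w_k$. Then $\psi_k\ge-C\eta_0$, and $\psi_k=0$ outside $\Omega_k$.

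Suppose that $\psi_j\ge0$ in $B_R$ for all $j<k$. The indicators in formula (5) for $Lu_{k-1}$ are then nondecreasing in direction $e$. Hence $\partial_e(Lu_{k-1})\ge-C\eta_0$ in distributions. Since $Lw_k=h_k-Lu_{k-1}$ in $\Omega_k$,

$$L\psi_k\le C\eta_0-(h_k-h_{k-1})\le-\lambda/2\quad\text{in }\Omega_k\cap B_R .$$

For small $\eta_0$, Lemma 2.2(a) gives $\psi_k\ge0$ in $B_{R-1/(2m)}$. Induction proves (b) with $C_0=1/\eta_0$. ∎

### 4.2 A Differential Equation across Scales

We measure the tilt of level $k$ at scale $r$ by

$$P_k(r)=-\frac2{|B_1|}\int_{\partial B_1}y\,\nabla'u_k^r=-\frac2{|B_1|}\int_{B_1}\partial_y\nabla'u_k^r\ \in\mathbb R^{d-1}.$$

For smooth $u$, integration by parts gives

$$r\frac d{dr}\int_{B_1}\partial_y\nabla'u^r=\frac12\int_{B_1}(1-|x|^2)\,\partial_y\nabla'\Delta u^r=\int_{\partial B_1}x'y\,\Delta u^r .$$

By approximation, $P_k$ is locally Lipschitz and, for almost every $r$,

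$$rP_k'(r)=-\frac2{|B_1|}\int_{\partial B_1}x'y\,\Delta u_k^r. \tag{6}$$

The weight $y$ is small near the free boundaries. For this reason, their positions to first order determine $P_k'$ to second order.

For $\gamma\in\mathbb R^m$, define

$$\gamma_{jk}=\min_{j\le i\le k}\gamma_i,\qquad q_k(\gamma)=\sum_{j\le k}c_j\gamma_{jk},\qquad E_k(\gamma)=\frac12\sum_{j\le k}c_j\gamma_{jk}^2 .$$

The map $q$ is triangular, piecewise linear and positively homogeneous, with $\partial q_k/\partial\gamma_k\ge c_k$. It therefore has a Lipschitz inverse $G$. Writing $Px'=(P_k\cdot x')_k$, put

$$R_k(P)=\frac2{|B_1|}\int_{S^{d-2}}\omega\,E_k\big(G(P\omega)\big)\,d\omega .$$

If $\gamma_1=\dots=\gamma_{k-1}=0$, then

$$\gamma_k=\frac{(q_k)_+}{c_k}-\frac{(q_k)_-}{\bar h_k},\qquad E_k=\frac{(q_k)_+^2}{2c_k}+\frac{(q_k)_-^2}{2\bar h_k}. \tag{7}$$

In every dimension, $\int_{S^{d-2}}(\omega_1)_+^3\,d\omega=\pi^{d/2-1}/\Gamma(d/2+1)=|B_1|/\pi$. It follows that

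$$\big|R_k(P)-\kappa_k|P_k|P_k\big|\le C\sum_{j<k}|P_j|\sum_{j\le k}|P_j|,\qquad\kappa_k=\frac1\pi\Big(\frac1{c_k}-\frac1{\bar h_k}\Big). \tag{8}$$

Here $\kappa_1=0$, and $\kappa_k>0$ for $k\ge2$.

Finally, replace each $P_k$ by $P_k+\bar h_k\ell$, where $\ell\in\mathbb R^{d-1}$. This adds $\ell\cdot\omega$ to every component of $G(P\omega)$. It therefore adds $(\ell\cdot\omega)(P_k\cdot\omega)+\frac12\bar h_k(\ell\cdot\omega)^2$ to $E_k$. That expression is even in $\omega$, so

$$R\big((P_k+\bar h_k\ell)_k\big)=R(P). \tag{9}$$

**Lemma 4.3 (Equation for the tilts).** Let $\varepsilon$ be small. Suppose that $u^{r/\sqrt\varepsilon}$ is $\varepsilon$-flat in $B_1$ with defect at most $\varepsilon^3$, and put $\gamma^r(x')=\gamma(rx')/r$. Then $|P(r)|\le C\varepsilon$ and

$$|\nabla'u_k^r+P_k(r)y_+|\le C\varepsilon^{3/2}\quad\text{in }B_1, \tag{10}$$

$$|\gamma^r(x')-G(P(r)x')|\le C\varepsilon^{5/4}\quad\text{for }|x'|\le1. \tag{11}$$

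For almost every such $r$,

$$|rP'(r)-R(P(r))|\le C\varepsilon^{9/4}. \tag{12}$$

◀

*Proof.* By rescaling, assume $r=\sqrt\varepsilon$. Then $|\gamma_k|\le2\varepsilon$ and $\gamma_k(0)=O(\varepsilon^3)$. By (5),

$$\Delta u_k=S_k+O(\varepsilon^3),\qquad S_k=\sum_{j\le k}c_j\mathbf 1_{\{y>\gamma_{jk}(x')\}}.$$

Subtracting the Newtonian potential of the error gives $\tilde u_k$ with $\Delta\tilde u_k=S_k$ and $|\nabla(\tilde u_k-u_k)|\le C\varepsilon^3$.

By flatness, $|\nabla'u_k|\le\varepsilon\partial_yu_k\le C\varepsilon(y+2\varepsilon)_+$ in $B_{3/4}$. Thus $\nabla'\tilde u_k$ is $O(\varepsilon^2)$ for $y\le2\varepsilon$. It is harmonic and $O(\varepsilon)$ for $y>2\varepsilon$.

In a half-ball based on $\{y=2\varepsilon\}$, replace its boundary values on the flat part by zero. This changes it by $O(\varepsilon^2)$. Odd reflection and Taylor's formula then give a vector $\hat P_k=O(\varepsilon)$ with

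$$|\nabla'u_k+\hat P_ky_+|\le C\varepsilon(|x|^2+\varepsilon)\le C\varepsilon^2\quad\text{in }B_{3r}. \tag{13}$$

Hence $P_k(r)=\hat P_k+O(\varepsilon^{3/2})$, which proves (10).

Let $\phi(x')$ be a mollifier of radius $\varepsilon^{3/4}$ centered in $\{|x'|\le r\}$. Let $\zeta(y)$ be a cutoff at the same scale, equal to $1$ for $|y|\le2\varepsilon$. By (13),

$$\int\nabla'\tilde u_k\,\Delta(\phi\zeta)=-\hat P_k+O(\varepsilon^{5/4}).$$

On the other hand, $\int S_k\zeta\,dy$ equals a constant minus $q_k(\gamma(x'))$. So the same integral equals $-\int\phi\,\nabla'(q_k\circ\gamma)\,dx'$. The mollification of $q_k\circ\gamma$ therefore has gradient $\hat P_k+O(\varepsilon^{5/4})$. Since $q_k\circ\gamma$ is $C\varepsilon$-Lipschitz,

$$|q_k(\gamma(x'))-\hat P_k\cdot x'|\le C\varepsilon^{7/4}\quad\text{for }|x'|\le r .$$

Dividing by $r$ and applying $G$ proves (11).

In (6) we may subtract $\bar h_k\mathbf 1_{\{y>0\}}$ from $\Delta u_k^r$, by oddness in $x'$. Up to $O(\varepsilon^3)$, what remains is supported in $\{|y|\le2\varepsilon\}$. Parametrize the sphere by $(\sqrt{1-y^2}\,\omega,y)$ and integrate in $y$. This gives

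$$rP_k'(r)=\frac2{|B_1|}\int_{S^{d-2}}\omega\,E_k(\gamma^r(\omega))\,d\omega+O(\varepsilon^3).$$

Substituting (11) proves (12). ∎

### 4.3 Regularity and the Bending Law

From now on, $t=\log(1/r)$ and a dot denotes $d/dt$.

**Lemma 4.4 (Logarithmic improvement of flatness).** There are $\varepsilon_0,C>0$ with the following property. A cascade that is $\varepsilon_0$-flat in $B_1$ with defect at most $\eta\le1/2$ is, after a rotation, $C/\log(1/\eta)$-flat in $B_\eta$. ◀

*Proof.* We first prove one step, for a large constant $A$ and all $\varepsilon\le\varepsilon_0(A)$. If the cascade is $\varepsilon$-flat in $B_1$ with defect at most $e^{-2A/\varepsilon}$, then after a rotation it is $\varepsilon/2$-flat in the ball of radius $e^{-A/\varepsilon}$.

Lemma 4.3 applies for $\frac12\log(1/\varepsilon)\le t\le A/\varepsilon$. Put $\tilde P_k=P_k-\bar h_kP_1/\bar h_1$, so that $\tilde P_1=0$. By (8), (9) and (12), for $k\ge2$,

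$$\frac d{dt}|\tilde P_k|\le-\frac{\kappa_k}2|\tilde P_k|^2+C\sum_{j<k}|\tilde P_j|^2+C\varepsilon^{9/4}.$$

For a small constant $\vartheta$, the function $V=\sum_k\vartheta^k|\tilde P_k|$ therefore satisfies $\dot V\le-cV^2+C\varepsilon^{9/4}$. At $r=2e^{-A/\varepsilon}$, this gives $|\tilde P|\le C\varepsilon/A+C\varepsilon^{9/8}$.

At that scale put $\ell=P_1/\bar h_1=O(\varepsilon)$. By (10) and Lemma 4.2(a),

$$\nabla'u_k^r+\ell\,\partial_yu_k^r=-\tilde P_ky_++o(\varepsilon).$$

So the derivatives of $u_k^r$ along the plane $\{y=\ell\cdot x'\}$ are at most $\varepsilon/(2C_0)$, if $A$ is large and $\varepsilon_0$ is small. Rotate this plane to the horizontal and apply Lemma 4.2(b). This proves the step.

Now put $\varepsilon_j=2^{-j}\varepsilon_0$, $r_0=1$ and $r_{j+1}=r_je^{-A/\varepsilon_j}$, so that $r_j\ge e^{-A/\varepsilon_j}$. The step applies to $u^{r_j}$ as long as $\eta\le e^{-3A/\varepsilon_j}$, and then $r_{j+1}\ge\eta$. At the first $j$ for which this condition fails, $r_j\ge\eta$ and $\varepsilon_j\le3A/\log(1/\eta)$. ∎

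**Theorem 4.1 (Tangency and $C^{1,\log}$ regularity).** Let Assumptions 2.1 and 2.2 hold, and let $\bar z$ be a regular junction. Near $\bar z$, in the coordinates of Lemma 4.1, we have $\Omega_k=\{y>\gamma_k(x')\}$ for $k=1,\dots,m$. Here $\gamma_k(0)=0$, $\nabla\gamma_k(0)=0$ and

$$|\nabla\gamma_k(x')-\nabla\gamma_k(\tilde x')|\le\frac C{\log(1/|x'-\tilde x'|)} .$$

◀

*Proof.* By Lemmas 4.1 and 4.2(b), for every $\varepsilon>0$ the solution is $\varepsilon$-flat in some ball about $0$. This gives the graphs and their tangency at $0$. Fix a small ball in which it is $\varepsilon_0/2$-flat.

Let $x_0\in\Gamma_k$ be near $0$, let $\rho$ be small, and put $\eta=\rho^{1/(m+2)}$. At most $m-1$ of the distances $\operatorname{dist}(x_0,\Gamma_j)$ are positive. Hence some interval $(\eta^{i+1},\eta^i]$, $1\le i\le m$, contains none of them. Call level $j$ *near* if its distance is at most $\eta^{i+1}$. For every other level, $w_j$ is either positive throughout $B_{\eta^i}(x_0)$ or zero throughout it.

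Let $j_0<k$ be the largest level for which $w_{j_0}$ is positive throughout this ball, with $j_0=0$ if there is none. The functions $u_j-u_{j_0}$, for the near levels $j_0<j\le k$, solve a single-route system there with right-hand sides $h_j-h_{j_0}$.

Normalize $a(x_0)$ by a linear map close to the identity, and rescale about $x_0$ by $\eta^i/2$. Take the values of $h_j-h_{j_0}$ at $x_0$ as the new constants. The result is an $\varepsilon_0$-flat cascade with defect at most $C\eta$, and $\lambda$ can be chosen independently of $x_0$ and $\rho$.

Lemma 4.4 gives flatness $C/\log(1/\eta)$ in a ball whose original radius is at least $c\eta^{i+1}\ge\rho$. Thus the essential oscillation of $\nabla\gamma_k$ on $\{|x'-x_0'|<\rho/2\}$ is at most $C/\log(1/\rho)$. ∎

**Theorem 4.2 (Universal bending law).** In the setting of Theorem 4.1, exactly one of the following holds.

(i) For some $\sigma>0$ and all $k$, $\ \nabla\gamma_k(x')=O(|x'|^\sigma)$.

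(ii) This estimate holds for all levels below some $k\ge2$, and there is a unit vector $e\in\mathbb R^{d-1}$ such that, as $x'\to0$,

$$\gamma_k(x')=\frac\pi{\log(1/|x'|)}\left[\frac{\bar h_k}{\bar h_{k-1}}(e\cdot x')_+-\Big(\frac{\bar h_k}{\bar h_{k-1}}-1\Big)(e\cdot x')_-+o(|x'|)\right]. \tag{14}$$

In case (ii), the bending angle, measured in coordinates with $a(\bar z)=I$, satisfies

$$\frac{\gamma_k(re)+\gamma_k(-re)}r\sim\frac\pi{\log(1/r)} .$$

◀

*Proof.* Call level $j$ *tame* if $\sup_{B_r}|\nabla'u_j|=O(r^{1+\sigma})$ for some $\sigma>0$. Level $1$ is tame by Lemma 4.1. If levels $1,\dots,j$ are tame, Lemma 4.2(b) gives the estimate in (i) for them. It therefore suffices to prove (14) for the first level $k$ that is not tame. We discard the higher levels and write $P=P_k$ and $\kappa=\kappa_k$.

Choose $\mu\in(0,1/10]$ such that $\sup_{B_1}|\nabla'u_j^r|=O(e^{-4\mu t})$ for $j<k$. The defect of $u^r$ is $O(e^{-t})$. Put

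$$\varepsilon(t)=\max\Big\{\sup_{B_1}|\nabla'u_k^r|,\ e^{-\mu t}\Big\},$$

which tends to zero. Let $t_0$ be large and let $\varepsilon\ge\varepsilon(t_0)$ be small. Lemmas 4.2(b) and 4.3, with (7) and (8), give the following for $t\ge t_0+\log(1/\varepsilon)$ and $|x'|\le1$:

$$\varepsilon(t)\le\max\{|P(t)|+C\varepsilon^{3/2},\ \varepsilon^{1+\mu}\}, \tag{15}$$

$$\dot P=-\kappa|P|P+O(\varepsilon^{9/4}),\qquad\gamma_k^r(x')=\frac{(P\cdot x')_+}{c_k}-\frac{(P\cdot x')_-}{\bar h_k}+O(\varepsilon^{5/4}). \tag{16}$$

Call $(t_0,\varepsilon,t_1)$ *good* if, in addition, $t_1\ge t_0+\log(1/\varepsilon)$ and $|P(t_1)|\ge\varepsilon^{1+\mu}$.

**Step 1: good triples $(t_0,\varepsilon(t_0),t_1)$ exist with arbitrarily large $t_0$.** Otherwise (15) gives, for all large $t_0$,

$$\varepsilon(t)\le\varepsilon(t_0)^{1+\mu/2}\quad\text{whenever }t\ge t_0+\log(1/\varepsilon(t_0)).$$

Define $s_{j+1}=s_j+\log(1/\varepsilon(s_j))$, starting from a large $s_0$. Then $s_{j+1}\le(1+\mu)s_j$ and $\varepsilon(s_j)\le Ce^{-\mu s_j/2}$. For $t\in[s_{j+1},s_{j+2}]$, it follows that $\varepsilon(t)\le\varepsilon(s_j)\le Ce^{-\mu t/4}$. So level $k$ is tame, a contradiction.

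**Step 2: a good triple produces another.** Starting at $t_1$, and as long as $|P|\ge|P(t_1)|/2$, the two errors in (16) are

$$O(|P|^{2+1/25})\quad\text{and}\quad O(|P|^{1+1/25}). \tag{17}$$

Thus $|P|$ decreases and reaches $|P(t_1)|/2$ at a time $t_2$ with $t_2-t_1\ge c/|P(t_1)|$. Put $\varepsilon'=2|P(t_1)|$. By (15), $\varepsilon'\ge\varepsilon(t_1)$. Also $t_2-t_1\ge\log(1/\varepsilon')$ and $|P(t_2)|=\varepsilon'/4\ge(\varepsilon')^{1+\mu}$. Hence $(t_1,\varepsilon',t_2)$ is good.

**Step 3: integration.** By induction, the bounds (17) hold for all large $t$. Therefore $\frac d{dt}|P|^{-1}\to\kappa$, and $|P|\sim1/(\kappa t)$. The derivative of $P/|P|$ is $O(t^{-1-1/25})$, so $P/|P|$ converges to a unit vector $e$. Since $1/\kappa=\pi c_k\bar h_k/\bar h_{k-1}$, the second formula in (16) gives (14). ∎

## 5 Application to Two-Factor Pair-Trading Examples

### 5.1 Problem Formulation

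Let $Z=(X,Y)$ have generator $\mathcal L=\Delta-\theta z\cdot\nabla$, where $z=(x,y)\in\mathbb R^2$ and $\theta\ge0$. For $\theta>0$, its components are independent Ornstein–Uhlenbeck processes. The positions are long ($1$), square ($0$) and short ($-1$), with

$$\mathcal A(\pm1)=\{0\},\qquad\mathcal A(0)=\{-1\},\qquad f(z,\xi)=\xi(y-\delta K)-x\mathbf 1_{\{\xi=1\}} .$$

Thus $Y$ drives the expected return of the spread, and $X$ is a carrying cost of the long position. The trader starts long with $n=2$. Assumption 2.1 follows from standard optimal stopping theory.

Along the route $1\to0\to-1$, system (1) holds in the whole plane, with $h_1=-y$ and $h_2=x-2y$. The curve $\Gamma_2$ is the boundary for closing the long position, and $\Gamma_1$ is the boundary for opening the short one.

### 5.2 Occurrence of the Logarithmic Case

**Proposition 5.1 (Sharpness of Theorem 4.1).** For all $\delta,K>0$ and $\theta\ge0$, this model has a regular junction $(x_*,y_*)$ with $x_*\ge0>y_*$, at which Assumption 2.2 and case (ii) of Theorem 4.2 hold. In particular, $\Gamma_2$ is $C^1$ near this point, but it is not $C^{1,\sigma}$ for any $\sigma>0$. ◀

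*Proof.* **Step 1: the second switch.** The function

$$u_1(y)=\sup_\tau\mathbb E\int_0^\tau e^{-\delta t}Y_t\,dt$$

is nondecreasing, $C^1$, and at least $y_+/(\delta+\theta)$. Hence $u_1(0)>0$. It vanishes somewhere, since otherwise it would equal $y/(\delta+\theta)$. Therefore $\Omega_1=\{y>y_*\}$ with $y_*<0$.

**Step 2: the first switch.** Dynkin's formula gives

$$w_2=\sup_\tau\mathbb E\int_0^\tau-e^{-\delta t}g(Z_t)\,dt,\qquad g=x-2y+y\mathbf 1_{\{y>y_*\}} .$$

The function $g$ increases in $x$ and decreases in $y$. By coupling, $w_2$ is nonincreasing in $x$ and nondecreasing in $y$.

Let $x<0$ and $y>y_*$. Making both switches at the time $\tau_*$ when $Y$ hits $y_*$ gives

$$u_2(x,y)\ge2u_1(y)+|x|\,\mathbb E\int_0^{\tau_*}e^{-(\delta+\theta)t}\,dt .$$

By Hopf's lemma, the last term has a positive right derivative at $y_*$. Since $u_2$ is nonnegative and $C^1$, we conclude that $w_2(x,y_*)>0$.

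Next put $z_0=(x,y_*)$ and $M_x=\sup_{B_1(z_0)}w_2$. Dominated convergence gives $M_x\to0$ as $x\to\infty$. For large $x$,

$$L\big(M_x|z-z_0|^2\big)\le CM_x(1+x)<g\quad\text{in }B_1(z_0).$$

Comparison in $\Omega_2\cap B_1(z_0)$ then shows that $w_2(z_0)=0$.

Let $x_*\ge0$ be the first zero of $w_2(\cdot,y_*)$. The point $\bar z=(x_*,y_*)$ lies on both free boundaries, and $\mathcal O$ contains the quadrant $\{x\ge x_*,\ y\le y_*\}$. Moreover, $\bar h_1=|y_*|$ and $\bar h_2=x_*+2|y_*|$. So $\bar z$ is a regular junction satisfying Assumption 2.2.

**Step 3: level 2 is not tame.** The function $\psi=-\partial_xu_2\ge0$ satisfies $(L-\theta)\psi=-1$ in $\Omega_2$, so it is positive there. Fix $\sigma>0$, and use polar coordinates $(r,\vartheta)$ at $\bar z$, with $\vartheta$ measured from the $y$-direction. By Theorem 4.1, the sector $|\vartheta|\le\pi/(2+2\sigma)$ lies in $\Omega_2$ for small $r>0$.

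The function $H=r^{1+\sigma}\cos((1+\sigma)\vartheta)$ is harmonic in this sector and satisfies $H\le r|\nabla H|$. Hence

$$\Delta H^{1+\sigma}=\sigma(1+\sigma)H^{\sigma-1}|\nabla H|^2$$

dominates the lower order terms for small $r$. By comparison, $\psi\ge cH^{1+\sigma}$ near the vertex. Thus $\sup_{B_r(\bar z)}\psi\ge c_\sigma r^{(1+\sigma)^2}$ for every $\sigma>0$. Level 2 is not tame, and the proof of Theorem 4.2 gives (14). ∎

### 5.3 Occurrence of Corners

Keep the same diffusion, and let $\mathbb I=\{0,1\}^2$ describe two positions. Each switch closes one of them, and

$$f(z,\xi)=\xi_1(x-\delta K)+\xi_2(2y-\delta K).$$

Start from $\xi=(1,1)$ with $n=2$. The problem splits into two stopping problems, so $u_\xi=u_1(x)+2u_1(y)$, with $u_1$ as above. Hence $\mathcal O=\{x\le y_*,\ y\le y_*\}$.

At the corner there are two routes and one destination. The numbers $\bar h_i$ are $0$, $|y_*|$, $2|y_*|$ and $3|y_*|$, so Assumption 2.2 holds. Therefore "Lipschitz" cannot be replaced by "$C^1$" in Theorem 3.2, and Theorem 4.1 needs the uniqueness of the route.

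## 6 Conclusion

Near nondegenerate points, the piecewise classical description of the value function extends to every dimension and every transition graph, and the pieces are separated by a set of finite area. Simultaneous switches affect the shape of the pieces in two ways. Competing routes to one destination can create corners. Along a single route, the boundaries at a regular junction are tangent, and they can bend at the universal rate $\pi/\log(1/r)$ even when the rewards are affine.

We have not treated points where net reward rates coincide, or dynamics that depend on the regime. At points with several destinations, or where $\mathcal O$ has density zero, the area estimate holds, but we have not determined the finer shape of the free boundaries.
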